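# The Cost of Forwarding in Modal Logic for Distributed Trust

Claude

*Autonomous unpublished manuscript*

## Abstract

Voorneveld and Laud describe belief and communication between agents in an intuitionistic modal logic, which they show to be decidable when its axioms are *decomposable*. We add axioms saying that an agent forwards everything it receives along given links. A single cycle of links can put the logic beyond every decomposable axiom system. We prove that it nevertheless stays decidable, for all finite networks and all hierarchies of agents.

The cost depends on how forwarding meets the hierarchy. For a fixed network with only one of the two features, provability is in EXPTIME. With both, and using the logic's public modality, it is Ackermann-hard for a fixed network of six entities and their shared domains. Shortest proofs then have no primitive recursive bound. For the *separated* networks defined below, given as part of the input, provability is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$.

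## 1 Introduction

An entity can reasonably be held to the consequences of its claims only if it is able to work them out. This is why Voorneveld and Laud [23] want their logic of distributed trust to be decidable. The logic has a modality $\mathcal B_a$ for the beliefs of $a$, a modality $\mathcal I_{b\leftarrow a}$ for what $a$ has claimed to $b$, and a modality $\Box$ for public assumptions. Agents may be ordered in a hierarchy. The main example consists of *shared domains*, which are sets of entities pooling their information.

Their decision procedure needs a condition on the modal axioms called decomposability. We ask how far decidability extends beyond this condition, and what it then costs.

### 1.1 Forwarding as an Axiom

In [23, Example 4], an intermediary $b$ passes a particular claim $A$ on to $c$. This is written as
$$\mathcal I_{b\leftarrow a}A\Rightarrow \mathcal I_{c\leftarrow b}\,\mathcal I_{b\leftarrow a}A .$$
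A relay or a mirror does this whatever the claim is, so for such an agent the formula should be an axiom scheme. The scheme has the form $\mathcal MA\Rightarrow\mathcal N\mathcal MA$ of the awareness axioms already in the logic.

The forwarding networks of [23] contain only non-repeating paths. The scheme also lets a claim travel around a cycle, as happens when two agents acknowledge each other's messages. We shall see that a cycle turns nested modalities into a stack, and that shared domains allow two such stacks to be operated independently.

### 1.2 Related Work

Decidability for decomposable axioms is developed in [23, 22]. Logics with axioms $\mathcal MA\Rightarrow\mathcal N_1\cdots\mathcal N_kA$ are known as context-free grammar logics. They are undecidable in general [2], and in EXPTIME when the generated languages are given by finite automata [6]. Lyon [13] studies intuitionistic versions.

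Horrocks and Sattler [8] show that the description logic $\mathcal{SHIQ}$ becomes undecidable with awareness axioms and their mirror images. They regain decidability by forbidding cycles. Our decidability result permits arbitrary cycles.

Beyond regular languages, dynamic logic with visibly pushdown programs is 2EXPTIME-complete [12]. Bednarczyk [3, Corollary 2.4] observes that role hierarchies make it undecidable, since one step can then play two roles. Our lower bound uses shared domains in a similar way. We know of no earlier decidable context-free grammar logic with a non-primitive-recursive lower bound.

Awareness axioms are the insertion rules of *leftist grammars* [14], whose languages are studied in [9]. Membership for leftist grammars is not primitive recursive [10], but this relies on deletion rules. We have no deletion rules for belief or interaction, and all our languages are context-free.

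We borrow several methods. The hard problems come from lossy systems [4, 11, 19]. Pruning proofs with a well-quasi-order goes back to Kripke, and gives tight bounds for substructural logics in [21, 7]. The counting of positions in Section 6 is of the kind used for Simon's congruence [15].

### 1.3 Contributions and Paper Outline

We work with the axioms of [23, Figure 1] together with forwarding, and obtain the following results. A network is *flat* if its hierarchy is trivial.

| Network | Provability | Result |
|---|---|---|
| one fixed network, six entities and their shared domains | Ackermann-hard | Theorem 1 |
| arbitrary | decidable | Theorem 2 |
| separated, part of the input | $\mathbf F_{\omega^\omega}$-complete | Theorem 3 |
| fixed and flat, at least two agents | EXPTIME-complete | Theorem 4 |

Section 2 defines the logic. Section 3 describes chains of forwarded claims by stacks. The lower bound is in Section 4, decidability is in Section 5, and flat networks are treated in Section 6. Section 7 lists what remains open.

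We use the classes $\mathbf F_\alpha$ of [17]. Ackermann-hard means $\mathbf F_\omega$-hard, and such problems are not primitive recursive. Problems hard for $\mathbf F_{\omega^\omega}$ are not multiply recursive.

## 2 Modal Reasoning with Forwarding

**Definition 1.** A *network* consists of a finite set of agents $\mathbb A$, a preorder $\sqsubseteq$ on $\mathbb A$, and a set of *links* $b\to c$ between distinct agents. An agent is *isolated* if it is on no link. *Components* are the connected components of the links, ignoring direction. The network is:

- *flat* if $\sqsubseteq$ is equality;
- *separated* if every agent lying above a different agent is isolated, and no agent lies above two members of one component.

The set $\mathbb M$ of modalities consists of $\Box$ and all $\mathcal B_a$ and $\mathcal I_{b\leftarrow a}$. Formulas are built from $\top$, $\bot$ and countably many tokens, using $\wedge,\vee,\Rightarrow$ and the modalities. For $w\in\mathbb M^*$, we write $w(A)$ for $A$ prefixed by $w$. An *unfolding axiom* $\mathcal M\Rrightarrow w$ stands for the scheme $\mathcal MA\Rightarrow w(A)$.

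The *logic of a network* is intuitionistic propositional logic, with axiom K and the necessity rule for every modality, and with the axioms of Figure 1. Only the last row is new.

| Axiom | Name |
|---|---|
| $\mathcal B_a\Rrightarrow\mathcal B_a\mathcal B_a$ | Self awareness |
| $\mathcal I_{b\leftarrow a}\Rrightarrow\mathcal B_b\,\mathcal I_{b\leftarrow a}$ | Recipient awareness |
| $\mathcal I_{b\leftarrow a}\Rrightarrow\mathcal I_{b\leftarrow a}\,\mathcal B_a$ | Intent |
| $\mathcal B_a\Rrightarrow\mathcal B_{a'}$ and $\mathcal I_{b\leftarrow a}\Rrightarrow\mathcal I_{b'\leftarrow a'}$, for $a\sqsubseteq a'$, $b\sqsubseteq b'$ | Inheritance |
| $\Box\Rrightarrow\mathcal M\Box$ and $\Box\Rrightarrow\varepsilon$ | Public axioms |
| $\mathcal I_{b\leftarrow a}\Rrightarrow\mathcal I_{c\leftarrow b}\,\mathcal I_{b\leftarrow a}$, for $b\to c$ | Forwarding |

*Figure 1: The axioms of a network.*

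### 2.1 Kripke Models

A model has a preorder $(W,\le)$, an upward closed set for each token, and relations $R_{\mathcal M}$. We require ${\le};R_{\mathcal M}\subseteq R_{\mathcal M};{\le}$, and $R_{\mathcal N_1};\dots;R_{\mathcal N_k}\subseteq R_{\mathcal M}$ for every axiom $\mathcal M\Rrightarrow\mathcal N_1\cdots\mathcal N_k$. Connectives are read intuitionistically, and $\mathcal MA$ holds if $A$ holds at all $R_{\mathcal M}$-successors. Provable formulas hold in all models [23, Section 11].

### 2.2 Words of Modalities

Read the axioms as rewrite rules, and let $L(\mathcal M)$ be the set of words derivable from $\mathcal M$ in zero or more steps. By K and necessity, $w\in L(\mathcal M)$ implies $\vdash\mathcal MA\Rightarrow w(A)$.

The *word frame* has $W=\mathbb M^*$, equality as its preorder, and $uR_{\mathcal M}v$ iff $v\in uL(\mathcal M)$. It meets the conditions above. Making a token $t$ true exactly on $L(\mathcal M)$ shows, for any set of unfolding axioms, that
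$$\vdash\mathcal Mt\Rightarrow w(t)\quad\text{iff}\quad w\in L(\mathcal M).\tag{1}$$

Let ${\uparrow}\mathcal M$ be the set of letters obtained from $\mathcal M$ by inheritance, including $\mathcal M$. Write $\Rrightarrow_0^*$ and $L_0$ for rewriting that uses neither intent nor the public axioms. Each step of such rewriting either *renames* a letter, or lets it *insert* a new letter directly to its left.

**Lemma 1.** We have $L(\Box)=\mathbb M^*$, $\;L(\mathcal B_a)=L_0(\mathcal B_a)=({\uparrow}\mathcal B_a)^+$, and $L(\mathcal I_{b\leftarrow a})=L_0(\mathcal I_{b\leftarrow a})({\uparrow}\mathcal B_a)^*$.

*Proof.* Only the inclusion $\subseteq$ in the last equation needs an argument. Call the right-hand sides $L'(\mathcal M)$. Since $\mathcal M\in L'(\mathcal M)$, it suffices to check $L'(\mathcal N_1)\cdots L'(\mathcal N_k)\subseteq L'(\mathcal M)$ for each axiom. This is immediate except for forwarding, where the product is
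$$L_0(\mathcal I_{c\leftarrow b})\,({\uparrow}\mathcal B_b)^*\,L_0(\mathcal I_{b\leftarrow a})\,({\uparrow}\mathcal B_a)^* .$$
The third factor absorbs the second by recipient awareness and inheritance, and then absorbs the first by forwarding. ∎

## 3 Chains of Forwarded Claims

We describe the words that can stand in front of a claim received by $b$. Let $(D_b)_{b\in\mathbb A}$ be the least family of languages with
$$D_b=\Big({\uparrow}\mathcal B_b\ \cup\ \bigcup_{b\to c}D_c\cdot{\uparrow}\mathcal I_{c\leftarrow b}\Big)^* .$$

**Lemma 2.** Let $K$ be a component such that $c\in K$, $c\sqsubseteq c'$ and $c\ne c'$ imply that $c'$ is isolated. Then for $b\in K$ and any $a$,
$$L(\mathcal I_{b\leftarrow a})=D_b\cdot{\uparrow}\mathcal I_{b\leftarrow a}\cdot({\uparrow}\mathcal B_a)^* .$$

*Proof.* By Lemma 1, we must show $L_0(\mathcal I_{b\leftarrow a})=D_b\cdot{\uparrow}\mathcal I_{b\leftarrow a}$. Follow the initial letter through a derivation. While its recipient is $b$, it can insert $\mathcal B_b$, or $\mathcal I_{c\leftarrow b}$ with $b\to c$. With any other recipient $b'\sqsupseteq b$, it can only insert $\mathcal B_{b'}$. By induction, each inserted letter derives a word in $({\uparrow}\mathcal B_b)^+$ or in $D_c\cdot{\uparrow}\mathcal I_{c\leftarrow b}$. This proves one inclusion. The other follows by induction on word length, making all insertions before renaming the initial letter. ∎

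Membership in $D_b$ can be tested with a stack. A *colour* is an agent or the extra symbol $\dagger$. Modalities act on words $s$ of colours by
$$\delta_{\mathcal B_a}(s)=s\,a,\qquad \delta_\Box(s)=s\,\dagger,\qquad
\delta_{\mathcal I_{b\leftarrow a}}(s)=\begin{cases}s'\,a&\text{if }a\to b,\\ s'\,\dagger&\text{otherwise,}\end{cases}$$
where $s'$ is $s$ with all trailing copies of $b$ removed. Let $\mathrm{st}(u)$ be the result of applying the letters of $u$, from left to right, to the empty word.

Write $s\preceq r$ if $s$ is a *subword* of $r$, obtained by deleting letters. Removing trailing copies of $b$ preserves this order. Hence
$$s\preceq r\quad\text{implies}\quad\delta_{\mathcal M}(s)\preceq\delta_{\mathcal M}(r).\tag{2}$$

A word $u$ is *unambiguous* for a component $K$ if each agent mentioned in $u$ lies above at most one member of $K$. Its projection $\pi_K(u)$ replaces each agent by that member. A letter mentioning an agent with no such member is replaced by $\Box$.

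**Lemma 3.** In a flat network, $u\in D_b$ iff $\mathrm{st}(u)\in b^*$. In any network, if $b\in K$ and $u$ is unambiguous for $K$, then $u\in D_b$ iff $\mathrm{st}(\pi_K(u))\in b^*$.

*Proof.* Suppose first that the network is flat. If $\mathrm{st}(u)=c_1\cdots c_r$, then $u$ factors as $u_1\cdots u_r$, with $u_i\in D_{c_i}$ whenever $c_i\neq\dagger$. This follows by induction on $u$. When $\mathcal I_{b\leftarrow a}$ is read and $a\to b$, the trailing factors of colour $b$ and the new letter together form a word of $D_b\,\mathcal I_{b\leftarrow a}\subseteq D_a$. The other cases are immediate. So $\mathrm{st}(u)\in b^*$ implies $u\in D_b$.

Conversely, we claim that a word of $D_b$ takes any $s$ to a prefix of $s$ followed by zero or more copies of $b$. This property is closed under concatenation and holds for $\mathcal B_b$. Consider $v\,\mathcal I_{c\leftarrow b}$ with $v\in D_c$ and $b\to c$. By induction, $v$ gives a prefix of $s$ followed by copies of $c$. The last letter removes all trailing copies of $c$ and appends $b$. This proves the claim, which we apply to $s=\varepsilon$.

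For the second statement, let $c,d\in K$. A letter of $u$ lies in ${\uparrow}\mathcal B_c$ or ${\uparrow}\mathcal I_{d\leftarrow c}$ exactly when its projection is $\mathcal B_c$ or $\mathcal I_{d\leftarrow c}$ respectively. So $u\in D_b$ iff $\pi_K(u)$ lies in the set $D_b$ of the flat network with the same links. ∎

**Example 1 (Acknowledgements).** In a flat network with $a\to b$ and $b\to a$, the formula
$$\mathcal I_{b\leftarrow a}t\Rightarrow(\mathcal B_a\mathcal B_b)^i\,(\mathcal I_{b\leftarrow a}\mathcal I_{a\leftarrow b})^j\,\mathcal I_{b\leftarrow a}t$$
is provable iff $i\le j$. Each level of nested belief needs one round of acknowledgements.

Consider a set of unfolding axioms that contains each $\mathcal M\Rrightarrow\mathcal M$ and is closed under rewriting. It is *decomposable* [23, Section 2.3] if the following holds. Whenever $\mathcal M\Rrightarrow\mathcal Nw$ for some nonempty $w$, there is one modality $\mathcal R$ with $\mathcal M\Rrightarrow\mathcal N\mathcal R$, and with $\mathcal R\Rrightarrow w$ for all such $w$.

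**Proposition 1.** Suppose a flat network has a directed cycle. Then no decomposable axiom set over a finite $\mathbb M'\supseteq\mathbb M$ proves the same formulas over $\mathbb M$ as the logic of the network.

*Proof.* Decomposability gives a right-linear grammar for the language of each modality. By (1), every $L(\mathcal M)$ would therefore be regular.

Take a simple cycle $b_0\to b_1\to\dots\to b_r=b_0$. Put $\beta=\mathcal B_{b_1}\cdots\mathcal B_{b_r}$ and $\iota=\mathcal I_{b_r\leftarrow b_{r-1}}\cdots\mathcal I_{b_1\leftarrow b_0}$. Then $\mathrm{st}(\beta^i)=(b_1\cdots b_r)^i$. Up to trailing copies of $b_0$, each $\iota$ removes one of these blocks if any remain. By Lemmas 2 and 3, $\beta^i\iota^j\mathcal I_{b_0\leftarrow b_0}\in L(\mathcal I_{b_0\leftarrow b_0})$ iff $i\le j$. This language is not regular. ∎

## 4 Shared Domains

Let $\Sigma$ be an alphabet with $p$ letters. We take two stars of entities. The first has a hub $z$ and spokes $x\in\Sigma$. The second has a hub $\bar z$ and spokes $\bar x$. Each hub is linked to its own spokes in both directions.

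**Definition 2.** The network $\mathsf S_p$ has all sets of these $2p+2$ entities as agents, ordered by inclusion. Entities are identified with singletons, and there are no further links. The network $\mathsf S_p^-$ keeps only the singletons and the pairs with one entity from each star.

The hierarchy of $\mathsf S_p$ is the one proposed in [23, Section 2.1]. For $p=2$, each star has the shape of a bridge certification authority serving two other authorities. The network $\mathsf S_p^-$ is separated. Everything in this section applies to both networks, and in both, the stars satisfy the hypothesis of Lemma 2.

### 4.1 Two Stacks

**Definition 3.** A *weak machine* has finitely many states, including $q_0$ and $q_f$, and two stacks over $\Sigma$. Each transition carries one of the following operations:

- $\mathsf{push}_i(x)$ puts $x$ on stack $i$.
- $\mathsf{pop}_i(x)$ removes the top of stack $i$ if it is $x$, and otherwise does nothing. It never blocks.
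- $\mathsf{test}_i$ can be taken only if stack $i$ is empty.
- $\mathsf{skip}$ does nothing.

The machine *accepts* if it can reach $q_f$ when started in $q_0$ with empty stacks.

Fix $o\in\Sigma$, and write $x\bar y$ for the domain $\{x,\bar y\}$. We spell operations by words of modalities:
$$\begin{aligned}
\mathsf w(\mathsf{push}_1(x))&=\mathcal B_{x\bar z}\,\mathcal B_{z\bar z}, &
\mathsf w(\mathsf{pop}_1(x))&=\mathcal I_{z\bar o\leftarrow x\bar z}\ \mathcal I_{x\bar o\leftarrow z\bar z},\\
\mathsf w(\mathsf{push}_2(x))&=\mathcal B_{z\bar x}\,\mathcal B_{z\bar z}, &
\mathsf w(\mathsf{pop}_2(x))&=\mathcal I_{o\bar z\leftarrow z\bar x}\ \mathcal I_{o\bar x\leftarrow z\bar z}.
\end{aligned}$$
Tests and skips are spelled by $\varepsilon$, and sequences by concatenation. Let $\mathcal T_1=\mathcal I_{z\leftarrow o}$ and $\mathcal T_2=\mathcal I_{\bar z\leftarrow\bar o}$.

**Lemma 4.** Let $\theta$ be the sequence of operations of a run from empty stacks. Then stack $i$ is empty after $\theta$ iff $\mathsf w(\theta)\,\mathcal T_i\in L(\mathcal T_i)$.

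*Proof.* By symmetry take $i=1$, and let $\pi$ be the projection to the first star. The word $\mathsf w(\theta)$ is unambiguous for this star. By Lemmas 2 and 3, the right-hand condition says that $\mathrm{st}(\pi(\mathsf w(\theta)))\in z^*$.

We show by induction that if stack 1 holds $x_1\cdots x_r$, with its top on the right, then
$$\mathrm{st}(\pi(\mathsf w(\theta)))\in z^*\,x_1z^+\cdots x_rz^+ .$$

- $\mathsf{push}_1(x)$ projects to $\mathcal B_x\mathcal B_z$, which appends $xz$.
- $\mathsf{pop}_1(x)$ projects to $\mathcal I_{z\leftarrow x}\mathcal I_{x\leftarrow z}$. The first letter removes the trailing copies of $z$ and appends $x$. The second removes the trailing copies of $x$ and appends $z$. So $x_r$ disappears if $r>0$ and $x_r=x$. Otherwise the sequence of spokes is unchanged.
- Pushes and pops on stack 2 project to $\mathcal B_z\mathcal B_z$ and $\mathcal I_{o\leftarrow z}\mathcal I_{o\leftarrow z}$. Both append $zz$, since the word does not end in $o$. ∎

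Given a weak machine $M$, use its states as tokens, together with two further tokens $t_1,t_2$. Let $\Pi$ be the conjunction of these clauses:

- $q_f$;
- $(\mathcal T_it_i\wedge q')\Rightarrow q$, for each transition from $q$ to $q'$ carrying $\mathsf{test}_i$;
- $w(q')\Rightarrow q$, for each other transition from $q$ to $q'$, where $w$ spells its operation.

Put $H=\mathcal T_1t_1\wedge\mathcal T_2t_2\wedge\Box\Pi$. This says that each hub has received one message and that $\Pi$ is public.

**Lemma 5.** The formula $H\Rightarrow q_0$ is provable iff $M$ accepts.

*Proof.* Call $(q,u)$ *reachable* if some run from the initial configuration ends in $q$ and has operations spelling $u$.

Suppose $M$ accepts. For any word $u$, the operator $u(-)$ satisfies K and necessity, and $H\vdash u(\Pi)$. We go backwards along an accepting run and show $H\vdash u(q)$ for each of its pairs $(q,u)$.

- At the end of the run, this follows from the clause $q_f$.
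- For a step from $(q,u)$ to $(q',uw)$ other than a test, combine $u(w(q'))$ with $u(w(q')\Rightarrow q)$.
- For a test, Lemma 4 gives $H\vdash u(\mathcal T_it_i)$. Combine this with $u(q')$ and the clause of the test.

At the start of the run we obtain $H\vdash q_0$.

Suppose $M$ does not accept. In the word frame, make $t_i$ true exactly on $L(\mathcal T_i)$, and make $q$ false at $u$ exactly when $(q,u)$ is reachable. Then $q_f$ holds everywhere. To check the other clauses, let $q$ be false at $u$.

- For a clause $w(q')\Rightarrow q$, the pair $(q',uw)$ is reachable. So $w(q')$ is false at $u$.
- For a test clause, suppose $\mathcal T_it_i$ holds at $u$. Then $u\mathcal T_i\in L(\mathcal T_i)$, so the test can be taken by Lemma 4. Hence $q'$ is false at $u$.

Thus $\Pi$ holds everywhere. At the empty word, $H$ is true and $q_0$ is false. ∎

### 4.2 Lossy Rewriting

An instance of *lossy rewriting* consists of words $u\ne v$ over $\Sigma$ and a finite transducer, which defines a relation $\rho\subseteq\Sigma^*\times\Sigma^*$. We may assume that each transition either reads one letter or writes one letter. The question is whether $(u,v)$ lies in the transitive closure of ${\succeq};\rho;{\succeq}$.

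This problem is $\mathbf F_{\omega^k}$-hard for $|\Sigma|=k+2$ and $k\ge2$ [11, Proposition 2]. It is $\mathbf F_{\omega^\omega}$-hard when $\Sigma$ is part of the input [4, 11].

It is also Ackermann-hard for $\Sigma=\{0,1\}$. To see this, recall that reachability is Ackermann-hard for Minsky machines whose counters may decrease before and after each step [19]. Encode a state $j\in\{0,\dots,m\}$ with counter values $c_1,\dots,c_d$ as
$$1^j\,0\,1^{m-j}\,0\,1^{c_1}0\cdots1^{c_d}0 .$$
A transducer of polynomial size defines the reliable steps between codes. All codes have the same number of zeros. So one code is a subword of another iff the states agree and its counters are pointwise no larger. Lossy rewriting between codes is therefore reachability in the lossy machine.

**Theorem 1.** Provability is Ackermann-hard in the logic of $\mathsf S_2$. For $k\ge2$, it is $\mathbf F_{\omega^k}$-hard in the logic of $\mathsf S_{k+2}$. It is $\mathbf F_{\omega^\omega}$-hard for the networks $\mathsf S_p$ with $p$ part of the input. The same holds for $\mathsf S_p^-$, and already for formulas without $\vee$ and $\bot$.

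*Proof.* By Lemma 5, it suffices to reduce lossy rewriting to acceptance by a weak machine over the same alphabet. Popping $y_m,\dots,y_1$ in this order matches a stack greedily from the right. So it empties a stack holding $s$ iff $s\preceq y_1\cdots y_m$.

The machine runs the rewriting backwards. It first pushes $v$ on stack 1. It then performs the following round one or more times.

1. Follow a path of the transducer backwards, from a final state to an initial one. Perform $\mathsf{pop}_1(y)$ for each transition writing $y$, and $\mathsf{push}_2(x)$ for each transition reading $x$. Then perform $\mathsf{test}_1$.
2. For any sequence of letters $x$, perform $\mathsf{pop}_2(x)$ and $\mathsf{push}_1(x)$ for each. Then perform $\mathsf{test}_2$.

Finally, it pops the letters of $u$ from stack 1, last letter first, performs $\mathsf{test}_1$, and accepts.

Suppose a round starts with $s$ on stack 1 and with stack 2 empty. If the chosen path reads $r$ and writes $r'$, the first test succeeds iff $s\preceq r'$. Stack 2 then holds the reverse of $r$. The second phase can leave $s'$ on stack 1 iff $r\preceq s'$. So a round can turn $s$ into $s'$ exactly when $(s',s)\in{\succeq};\rho;{\succeq}$.

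The last phase checks that the final word is a subword of $u$. Since $\succeq$ is transitive, the machine accepts exactly the positive instances. ∎

The countermodel in Lemma 5 is classical, so the theorem also holds if excluded middle is added.

**Corollary 1.** Take any sound and complete proof system for the logic of $\mathsf S_2$, with primitive recursive proof checking. No primitive recursive function of the size of a provable formula bounds the size of its shortest proof.

*Proof.* Otherwise, trying all proofs up to the bound would decide provability in primitive recursive time. ∎

## 5 Decidability

Two ordinary stacks would give undecidability. Here, a smaller stack is never worse for finding a proof. We now establish a form of this property for arbitrary hierarchies, where one word can be read in many ways.

### 5.1 A Calculus with Modal Contexts

As in the Fitch-style calculus of [23], a *context* $\Gamma$ is a list of formulas and locks $\{\mathcal M\}$. Let $[\Gamma]$ be its word of locks, and write $\{v\}$ for the list of locks spelling $v$.

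A formula is *current* if it occurs after the last lock. A formula $\mathcal MB$ is *active* if $\Gamma=\Gamma_1,\mathcal MB,\Gamma_2$ with $[\Gamma_2]\in L(\mathcal M)$. In that case $\Gamma$ *releases* $B$. We call $[\Gamma_2]$ the word *following* this occurrence.

The calculus has these rules.

- The sequents $\Gamma\vdash\top$, $\;\Gamma\vdash t$ for a current token $t$, and $\Gamma\vdash C$ with $\bot$ current are axioms.
- The right rules for $\wedge,\vee,\Rightarrow$ are the usual ones, with new assumptions placed at the end.
- If $B_1\wedge B_2$ is current, infer $\Gamma\vdash C$ from either sequent $\Gamma,B_i\vdash C$.
- If $B_1\vee B_2$ is current, infer $\Gamma\vdash C$ from both sequents $\Gamma,B_i\vdash C$.
- If $B_1\Rightarrow B_2$ is current, infer $\Gamma\vdash C$ from $\Gamma\vdash B_1$ and $\Gamma,B_2\vdash C$.
- (Lock) Infer $\Gamma\vdash\mathcal MC$ from $\Gamma,\{\mathcal M\}\vdash C$.
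- (Key) If $\Gamma$ releases $B$, infer $\Gamma\vdash C$ from $\Gamma,B\vdash C$.

A derivation of $\vdash A$ contains only subformulas of $A$. The next result is proved in Appendix A.

**Proposition 2.** A formula $A$ is provable iff $\vdash A$ is derivable, iff $A$ holds in all models.

Say that $\Gamma$ *covers* $\Gamma'$ if two conditions hold. Every current formula of $\Gamma'$ that is not of the form $\mathcal MB$ is current in $\Gamma$. For every word $v$, whatever $\Gamma',\{v\}$ releases is also released by $\Gamma,\{v\}$.

**Lemma 6.** If $\Gamma$ covers $\Gamma'$, then a derivation of $\Gamma'\vdash C$ yields a derivation of $\Gamma\vdash C$ of the same shape.

*Proof.* Covering preserves the side conditions of all rules. It is itself preserved when the same formula or lock is appended to both contexts. ∎

### 5.2 Terminating Proof Search

**Lemma 7.** For $\mathcal M\ne\Box$ and nonempty $v$, there is a subword-closed set $P(\mathcal M,v)\subseteq\mathbb M^*$ such that, for all $u$,
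$$uv\in L_0(\mathcal M)\quad\text{iff}\quad s\Rrightarrow_0^*u\text{ for some }s\in P(\mathcal M,v).$$

*Proof.* Let $P(\mathcal M,v)$ contain those $s$ that have a derivation $\mathcal M\Rrightarrow_0^*sv$ in which the letters ending up in $s$ are never renamed and insert nothing. The initial letter always stays last, so it ends up in $v$. Any letter of $s$ can thus be deleted by omitting its insertion. Hence the set is subword-closed. The implication from right to left is clear.

Conversely, take a derivation of $uv$. An inserted letter stays to the left of the letter that inserted it. So the letters of $v$ descend only from letters of $v$. Omit all steps performed by letters that end up in $u$. What remains derives a word $sv$ with $s\in P(\mathcal M,v)$. Since the rules are context-free, the omitted steps can be performed afterwards, and they rewrite $s$ to $u$. ∎

We use the standard fact that the subword-closed languages over a finite alphabet are well-quasi-ordered by inclusion. Each is a finite union of products of factors $\{x,\varepsilon\}$ and $X^*$, where $X$ is a set of letters [1]. The fact follows by applying Higman's lemma first to products and then to unions.

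**Theorem 2.** It is decidable, given a network and a formula $A$, whether $A$ is provable in the logic of the network.

*Proof.* For each subformula $\mathcal MB$ of $A$ with $\mathcal M\ne\Box$, let $U_{\mathcal MB}(\Gamma)$ be the upward closure under $\preceq$ of
$$\{\,s\mid s\Rrightarrow_0^*u\text{ for some word }u\text{ following an occurrence of }\mathcal MB\text{ in }\Gamma\,\}.$$
The displayed set is finite and computable, since $\Rrightarrow_0^*$ never shortens words. Write $\Gamma\trianglerighteq\Gamma'$ if the two contexts have the same current formulas and the same active formulas, and $U_{\mathcal MB}(\Gamma)\supseteq U_{\mathcal MB}(\Gamma')$ for each $\mathcal MB$. This relation is decidable.

We claim that $\Gamma\trianglerighteq\Gamma'$ implies that $\Gamma$ covers $\Gamma'$. Let $u'$ follow an occurrence of $\mathcal MB$ in $\Gamma'$, and let $u'v\in L(\mathcal M)$. We need a word $u$ following $\mathcal MB$ in $\Gamma$ with $uv\in L(\mathcal M)$.

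If $\mathcal M=\Box$, the formula is active in both contexts and we are done. Otherwise, Lemma 1 gives $L(\mathcal M)=L_0(\mathcal M)E^*$ for a possibly empty set of letters $E$. Write $u'v=we$ with $w\in L_0(\mathcal M)$ and $e\in E^*$.

- Suppose $|w|\le|u'|$. Then $\mathcal MB$ is active in $\Gamma'$, and $v\in E^*$. So it is active in $\Gamma$ through some $u\in L(\mathcal M)$, and $uv\in L(\mathcal M)$.
- Otherwise $w=u'v_1$ with $v_1$ nonempty. Choose $s'\in P(\mathcal M,v_1)$ with $s'\Rrightarrow_0^*u'$. Then $s'\in U_{\mathcal MB}(\Gamma)$. So some $s\preceq s'$ rewrites to a word $u$ following $\mathcal MB$ in $\Gamma$. By Lemma 7, $uv_1\in L_0(\mathcal M)$, and hence $uv\in L(\mathcal M)$.

This proves the claim.

By Lemma 6, a smallest derivation never has $\Gamma'\vdash C$ strictly above $\Gamma\vdash C$ with $\Gamma\trianglerighteq\Gamma'$. We search upwards from $\vdash A$, and abandon a branch when such a pair appears.

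There are finitely many possible goals, sets of current formulas and sets of active formulas. The complements of the sets $U_{\mathcal MB}$ are subword-closed, and finite products of well-quasi-orders are well-quasi-orders. So any infinite branch would contain such a pair. The search is finitely branching, and therefore terminates by König's lemma. ∎

Taking $E$ empty, the same proof decides the logic of *any* finite set of axioms of the forms $\mathcal M\Rrightarrow\mathcal N$ and $\mathcal M\Rrightarrow\mathcal N\mathcal M$.

For a fixed network without links, Lemmas 1 and 2 show that all $L(\mathcal M)$ are regular. A context then matters only through its current formulas and a set of automaton states for each modal subformula. This leaves exponentially many sequents, so provability is in EXPTIME.

### 5.3 Separated Networks

We use the following length bound [18, Sections 5 and 6]. Order $Q\times(\Sigma^*)^n$ by equality on the finite set $Q$ and by $\preceq$ on each word. Consider sequences with no increasing pair, in which the words of the $i$-th element have length at most $i$. Their length is at most $F_{\omega^\omega}(g(|Q|+|\Sigma|+n))$. Here $F_{\omega^\omega}$ is the fast-growing function defining $\mathbf F_{\omega^\omega}$, and $g$ is a fixed multiply recursive function.

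**Theorem 3.** Provability for separated networks, with the network part of the input, is $\mathbf F_{\omega^\omega}$-complete.

*Proof.* Hardness is Theorem 1 for $\mathsf S_p^-$. For the upper bound, note that Lemmas 2 and 3 apply to all components and all words.

For a sequent, record its goal and which formulas are current, active, or present at all. For each formula $\mathcal I_{b\leftarrow a}B$ that is present, also record $\mathrm{st}(\pi_K(u))$. Here $K$ is the component of $b$, and $u$ follows the last occurrence. Record $\varepsilon$ for absent formulas. By (2), earlier occurrences give superwords of the recorded word.

Suppose $\Gamma$ and $\Gamma'$ have the same finite data, and each word recorded for $\Gamma$ is a subword of the one for $\Gamma'$. Then $\Gamma$ covers $\Gamma'$. For $\Box$ and $\mathcal B_a$, this follows from the finite data. For $\mathcal I_{b\leftarrow a}$, factor a word $u'v\in L(\mathcal I_{b\leftarrow a})$ as in Lemma 2. If the middle letter lies in $u'$, the formula is active in both contexts. If it lies in $v$, apply Lemma 3 and (2).

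So the records along a branch of a smallest derivation have no increasing pair. Their words grow in length no faster than the number of locks. The length bound limits the depth of the search, and exhaustive search to that depth is in $\mathbf F_{\omega^\omega}$. ∎

## 6 Flat Networks

Without a hierarchy, all claims share one stack. Proposition 1 shows that this stack cannot be replaced by finitely many modalities. We show that a given formula nevertheless needs only polynomially many of its cells.

### 6.1 Stacked Sequents

Fix a flat network and a formula $A$. Let $\Phi$ consist of the subformulas of $A$, together with $\mathcal B_aB$ for each subformula $\mathcal I_{b\leftarrow a}B$. Put $n=|\Phi|$.

A *claim* is a member of $\Phi$ of the form $\mathcal I_{b\leftarrow a}B$. A *cell* $(c,X)$ consists of a colour and a set of claims, and is *empty* if $X=\emptyset$. A *stacked sequent* $\sigma;\Delta\vdash C$ has a list of cells $\sigma$, with its top on the right, and a set $\Delta\subseteq\Phi$. Write $\Delta^{\mathcal I}$ for the claims in $\Delta$, and $\Delta^\Box$ for its formulas $\Box B$.

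The propositional rules act on $\Delta$ and $C$, and we may add $B$ to $\Delta$ if $\Box B\in\Delta$. The *modal rule* infers $\sigma;\Delta\vdash\mathcal MC$ from $\sigma';\Delta^\Box\cup\Delta'\vdash C$, where:

| $\mathcal M$ | $\sigma'$ | $\Delta'$ |
|---|---|---|
| $\Box$ | $\sigma\,(\dagger,\Delta^{\mathcal I})$ | $\emptyset$ |
| $\mathcal B_a$ | $\sigma\,(a,\Delta^{\mathcal I})$ | $\{B,\ \mathcal B_aB : \mathcal B_aB\in\Delta\}$ |
| $\mathcal I_{b\leftarrow a}$ | $\tau\,(c,X)$ | $\{B,\ \mathcal B_aB : \mathcal I_{b\leftarrow a}B\in X\}$ |

In the last row, $\tau$ is $\sigma$ without its trailing cells of colour $b$. The set $X$ consists of $\Delta^{\mathcal I}$ and the claims in those cells. The colour $c$ is $a$ if $a\to b$, and $\dagger$ otherwise.

**Lemma 8.** $A$ is provable iff $\varepsilon;\emptyset\vdash A$ is derivable.

*Proof.* Modify (Lock) so that it appends the following to $\Gamma,\{\mathcal M\}$:

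- every $\Box B$ occurring in $\Gamma$;
- $B$ and $\mathcal B_aB$, whenever $\mathcal B_aB$ or some $\mathcal I_{b\leftarrow a}B$ is active in $\Gamma,\{\mathcal M\}$.

Appending $B$ is a use of (Key). By Lemma 1, the other appended formulas release nothing new, now or later. So derivability is unchanged by Lemma 6, and (Key) is now needed only for $\Box$.

Run this calculus and the stacked one side by side. We maintain that $\Delta$ is the set of current formulas. We also maintain that the cells hold exactly the occurrences of claims followed by a nonempty word $u$, and that the colours from such an occurrence's cell to the top spell $\mathrm{st}(u)$. The table preserves this second property by the definition of $\delta$.

For the first property, consider which formulas other than $\Box B$ are active after a lock.

- After $\Box$, there are none.
- After $\mathcal I_{b\leftarrow a}$, they are the claims $\mathcal I_{b\leftarrow a}B$ in $X$, by Lemmas 2 and 3.
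- After $\mathcal B_a$, they are the previously current $\mathcal B_aB$, and the previously active $\mathcal B_aB$ and $\mathcal I_{b\leftarrow a}B$. In all these cases $\mathcal B_aB$ was already in $\Delta$.

So the table adds exactly the formulas that the modified rule appends. ∎

**Lemma 9.** Removing a claim from a cell does not affect derivations if the claim also occurs in a higher cell. Deleting an empty cell turns a derivation into one of the same shape.

*Proof.* The *trace* of a claim is the word of colours from its highest cell to the top. The modal rule replaces a trace $s$ by $\delta_{\mathcal M}(s)$, except that claims in $\Delta$ get the trace $\delta_{\mathcal M}(\varepsilon)$. A claim enters $X$ iff it is in $\Delta$ or its trace is in $b^*$. So derivations depend on the stack only through the traces. By (2) and induction, they also survive enlarging $\Delta$, storing more claims, and replacing traces by subwords. ∎

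### 6.2 Shortening the Stack

An *exit* is a pair $(Y,G)$, where $G$ is a claim and $Y\subseteq\Phi$ consists of claims and formulas $\Box B$. Let $V(\sigma)$ be the set of exits for which the premise of the modal rule for $\sigma;Y\vdash G$ is derivable.

**Lemma 10.** Let $\gamma$ be a cell.

1. If $V(\sigma)=V(\sigma')$, then $\sigma\tau;\Delta\vdash C$ is derivable iff $\sigma'\tau;\Delta\vdash C$ is.
2. If $V(\sigma)$ and $V(\sigma')$ agree on all exits $(Y',G')$ with $Y'\supseteq Y$, then $V(\sigma\gamma)$ and $V(\sigma'\gamma)$ agree on $(Y,G)$.
3. If $\gamma$ is empty, then $V(\sigma\gamma)\subseteq V(\sigma)$.

*Proof.* Take a derivation of $\sigma\tau;\Delta\vdash C$. Cut each branch at the first modal rule for a goal $G'=\mathcal I_{b\leftarrow a}C'$ at which all cells above $\sigma$, if any, have colour $b$. Before this point, the rules neither read nor change $\sigma$.

The premise at the cut equals the premise for $\sigma;Y'\vdash G'$. Here $Y'$ collects the claims above $\sigma$, together with $\Delta^{\mathcal I}$ and $\Delta^\Box$ at that point. So the derivation uses $\sigma$ only through facts $(Y',G')\in V(\sigma)$. This proves part 1.

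For part 2, apply the same cut to a derivation of $\sigma\gamma;Y\vdash G$ whose last rule is the modal rule. Until the cut, every formula of $Y$ stays in $\Delta$ or in a cell above $\sigma$. So only exits with $Y'\supseteq Y$ are used.

Part 3 follows from Lemma 9. ∎

There are exponentially many exits, so part 3 alone gives only an exponential bound. Part 2 improves this. Put $k=n(n+1)$ and $\ell=(k+1)^{|\mathbb A|+1}$.

**Lemma 11.** Let $\gamma_1,\dots,\gamma_\ell$ be empty cells, and let $V_i=V(\sigma\gamma_1\cdots\gamma_i)$. Then $V_i=V_{i-1}$ for some $i\ge1$.

*Proof.* The sets $V_i$ decrease. Say that an exit is *lost at* $i$ if it lies in $V_{i-1}\setminus V_i$. Each exit is lost at most once.

Let $(Y,G)$ be lost at $i$, and suppose $j$ is the last earlier position with $\gamma_j=\gamma_i$. We claim that some $(Y',G')$ with $Y'\supseteq Y$ is lost at a position $i'$ with $j\le i'<i$. Otherwise $V_{j-1}$ and $V_{i-1}$ agree on all such exits. By Lemma 10, $V_j$ and $V_i$ then agree on $(Y,G)$. This is impossible, since $(Y,G)\in V_{i-1}\subseteq V_j$. Note that $i$ is the first position after $i'$ with the colour of $\gamma_i$.

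Repeat this argument until reaching a position whose colour has not occurred earlier. We pass through distinct exits whose sets $Y$ increase, so there are at most $k$ of them.

Call a move to the next occurrence of a chosen colour a *jump*. We have shown that every position at which an exit is lost can be reached from position $0$ in at most $k$ jumps. By Lemma 12 in Appendix B, there are fewer than $\ell$ such positions. ∎

**Theorem 4.** For every fixed flat network, provability is in EXPTIME. If there are at least two agents, it is EXPTIME-complete.

*Proof.* We give an alternating procedure on stacked sequents, which keeps each claim only in its highest cell. If the stack has $\ell$ consecutive empty cells, the procedure universally chooses one of them and deletes it. Otherwise, it existentially chooses a rule and universally chooses a premise. It accepts at axioms.

A derivable sequent is accepted. This follows from Lemma 9, by induction on the height of a derivation and then on the length of the stack.

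An accepted sequent is derivable, by induction on the finite accepting tree. At a deletion step, Lemmas 11 and 10 show that one of the deletions leaves derivability unchanged.

At most $n$ cells are nonempty, so the stack has $O(n\ell)$ cells. This is polynomial in $n$ for a fixed network. Alternating polynomial space equals EXPTIME [5], and Lemma 8 completes the upper bound. Hardness is a routine reduction, given in Appendix B. ∎

## 7 Conclusions

### 7.1 Regarding Accountability

Forwarding can be added as an axiom without losing decidability. However, decidability does not by itself let an entity find the consequences of its claims in practice. Forwarding and shared domains are each compatible with an exponential time procedure on a fixed network. Together they can rule out every primitive recursive procedure. By Corollary 1, asking the sender to supply a proof does not remove this obstacle.

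### 7.2 Remaining Questions

Theorem 3 gives the exact complexity for separated networks. For arbitrary hierarchies we have proved decidability and $\mathbf F_{\omega^\omega}$-hardness, but no matching upper bound. The exact complexity of the fixed network $\mathsf S_2$ also remains open, as does the least number of entities needed for Ackermann-hardness. In Theorem 4, the degree of the polynomial in the exponent grows with the number of agents. We do not know whether this is necessary.

## Appendix A: Equivalence of the Calculus and the Logic

*Proof of Proposition 2.* Provable formulas hold in all models, so two implications remain.

**Derivable formulas are provable.** Following [23], define
$$\langle\,\vdash C\rangle=C,\qquad\langle\Gamma,B\vdash C\rangle=\langle\Gamma\vdash B\Rightarrow C\rangle,\qquad\langle\Gamma,\{\mathcal M\}\vdash C\rangle=\langle\Gamma\vdash\mathcal MC\rangle .$$
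By induction on $\Gamma$, the operator $\langle\Gamma\vdash-\rangle$ satisfies K and necessity, and $[\Gamma]\,(B)\Rightarrow\langle\Gamma\vdash B\rangle$ is provable. Hence $\langle\Gamma\vdash B\rangle$ is provable whenever $B$ is current or released.

The rule (Lock) leaves the translation unchanged. Every other rule is an intuitionistic inference under $\langle\Gamma\vdash-\rangle$, possibly using a current or released formula. So all derivable sequents have provable translations.

**Underivable formulas have countermodels.** Suppose $\vdash A$ is underivable, and consider contexts over the subformulas of $A$. Call $\Gamma$ *saturated for* $C$ if $\Gamma\vdash C$ is underivable, while $\Gamma,B\vdash C$ is derivable for every subformula $B$ that is not current. Any underivable sequent can be saturated by appending formulas.

By the left rules and (Key), a saturated context has these properties:

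- $\bot$ is not current, and all released formulas are current.
- A current conjunction has both parts current, and a current disjunction has at least one.
- If $B_1\Rightarrow B_2$ is current, then $B_2$ is current or $\Gamma\vdash B_1$ is underivable.

Take as worlds the contexts that are saturated for some goal. Put $\Gamma\le\Gamma,\Gamma'$ if $[\Gamma']=\varepsilon$, and $\Gamma\,R_{\mathcal M}\,\Gamma,\Gamma'$ if $[\Gamma']\in L(\mathcal M)$. A token is true where it is current. This is a model, since ${\le};R_{\mathcal M}\subseteq R_{\mathcal M}$ and $L(\mathcal N_1)\cdots L(\mathcal N_k)\subseteq L(\mathcal M)$ for each axiom.

We prove two statements together, by induction on the subformula $B$. If $B$ is current in $\Gamma$, it holds at $\Gamma$. If $\Gamma\vdash B$ is underivable, $B$ fails at $\Gamma$. Tokens, constants, conjunctions and disjunctions are immediate.

- Let $B_1\Rightarrow B_2$ be current, and let $B_1$ hold at $\Gamma'\ge\Gamma$. By induction, $\Gamma'\vdash B_1$ is derivable. So $B_2$ is current in $\Gamma'$, and holds there.
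- If $\Gamma\vdash B_1\Rightarrow B_2$ is underivable, saturate $\Gamma,B_1\vdash B_2$. This gives a world above $\Gamma$ where $B_1$ holds and $B_2$ fails.
- If $\mathcal MB_1$ is current, every $R_{\mathcal M}$-successor releases $B_1$. So $B_1$ holds at all of them.
- If $\Gamma\vdash\mathcal MB_1$ is underivable, saturate $\Gamma,\{\mathcal M\}\vdash B_1$. This gives a successor where $B_1$ fails.

Saturating $\vdash A$ now gives a world where $A$ fails. ∎

## Appendix B: Additional Proofs

**Lemma 12.** In a word over $m$ letters, at most $(k+1)^m-1$ positions other than $0$ are reachable from position $0$ in at most $k$ jumps.

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Cut the word from left to right into pieces, ending each piece as soon as it contains all $m$ letters. The last piece may be incomplete. A jump that starts before a piece cannot end beyond it. So only the first $k$ pieces are reached.

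Remove the last position from each complete piece. Each remaining part uses at most $m-1$ letters. A jump entering such a part lands on the first occurrence of its letter there, so the induction hypothesis applies to the part. Counting the removed positions as well, at most $k(k+1)^{m-1}\le(k+1)^m-1$ positions are reached. ∎

*Proof of hardness in Theorem 4.* Global consequence in classical K is EXPTIME-hard [16, 20]. This problem asks whether $\psi$ holds everywhere in every model in which $\varphi$ holds everywhere.

Choose agents $a\ne b$, and let $B^\circ$ be $B$ with each box replaced by $\mathcal B_a\mathcal B_b$. Let $J$ be the conjunction of $\varphi^\circ$ and all formulas $B^\circ\vee(B^\circ\Rightarrow\bot)$, for subformulas $B$ of $\varphi$ and $\psi$. We claim that $\psi$ is a global consequence of $\varphi$ iff
$$(J\wedge\Box\mathcal B_a\mathcal B_bJ)\Rightarrow\psi^\circ$$
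is provable.

Suppose this formula is unprovable. Proposition 2 gives a world where the antecedent holds and $\psi^\circ$ fails. All worlds reachable from it by iterating $R_{\mathcal B_a};R_{\mathcal B_b}$ satisfy $J$, and so evaluate the formulas $B^\circ$ classically. With this relation, they form a classical countermodel.

Conversely, let $(W,R)$ be a classical countermodel. Take worlds $W\times\{0,1\}$, with equality as the preorder and with tokens evaluated on the first coordinate. Let $R_{\mathcal B_a}$ relate $(w,0)$ to $(w,1)$, and let $R_{\mathcal B_b}$ relate $(w,1)$ to $(w',0)$ when $wRw'$. Let $R_\Box$ be total, and let all other relations be empty. This is a model for the flat network, and $B^\circ$ holds at $(w,0)$ iff $B$ holds at $w$. So it refutes the displayed formula. ∎
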